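# RELAXATION AND NECESSARY CONDITIONS FOR DISCONTINUOUS FEEDBACK OF A NOISY OUTPUT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kushner [1, Section 7] carried his stochastic maximum principle over to controls which are Lipschitz functions of a currently observed output, and left the discontinuous case open. Here we admit all Borel feedbacks, and we let the control act on the noise as well as on the drift. The state is $x=(y,z)$, the control is $u(t,y(t))$, and $z$ is hidden.

The standing restrictions are as follows. The control set is compact. The data are bounded, smooth in $z$ and continuous in $u$. The output has some noise of its own, and its covariance is a continuous function. Either $y$ is scalar, or that covariance stays within a specified distance of a constant matrix. The noise in $z$ may degenerate in any way.

In this setting the familiar conditional Hamiltonian inequality is only part of the first order condition. Suppose that the control alternates between two values on thin strips of the $y$ axis. The output lingers where its variance is small. If the variance depends on both $u$ and $z$, the fraction of time for which each value is used can depend on $z$, although the controller has no memory and never sees $z$. We determine the full extent of this effect. Under the restrictions above:

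* Every Borel feedback gives a closed loop system which is well posed in law, and has an adjoint function with two generalized space derivatives (Theorem 1).
* The closure of the feedbacks is a compact convex set of randomized controls which depend on the hidden state. It is described pointwise by periodic cell problems, and every feasible problem has an optimum in it (Theorem 2).
* Under finitely many expectation constraints, an optimal feedback minimizes the conditional Hamiltonian over all periodic space-time patterns of control values (Theorem 3).
* For a scalar output, the closure reduces to the usual randomized controls exactly when, at almost every $(t,y)$, the output variance is free of $u$ or free of $z$ (Theorem 4).

Examples show that the new principle is strictly stronger than the classical one, and that a problem affine in the control need have no ordinary or randomized optimum.

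Fleming [2] studied nondegenerate diffusions controlled through currently observed components, and Haussmann [3] treated measurable feedback by a change of measure. Controlled noise appears in Peng [4] and, with observation histories, in Tang [5]. Measurable drifts are considered in [6], and memory-limited feedback in Tottori and Kobayashi [7]. These principles compare the optimum with single control values. The uniqueness difficulties caused by measurable feedback in the noise are surveyed in [8]. Kim and Krylov [9] solved uniformly nondegenerate equations with coefficients measurable in time and one space variable. Theorem 1 allows degeneracy in the other variables, at the price of smoothness in them. By Nadirashvili's example [10], some restriction on the covariance is necessary when $\dim y\ge3$.

Several ideas come from the control of coefficients in partial differential equations: cell problems and oscillating test functions [11], the local periodic description of a closure [12], and nonexistence through oscillation [13]. Lou [14] used laminated variations to strengthen the maximum principle for divergence form parabolic equations.

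Section 2 formulates the problem. Section 3 gives estimates in the observed variables, and Section 4 treats the closed loop equation. The closure is found in Section 5 and the maximum principle in Section 6. Section 7 contains the comparison with randomized controls.

## 2. Problem Formulation and Mathematical Background

### Notation

Let $x=(y,z)\in R^k\times R^n$, $r=k+1$ and $r'=(k+1)/k$. Vectors and matrices have Euclidean norms, and $A:B=\operatorname{tr}AB$. The symbol $D$ refers to all space variables of a function, and $D_y,D_z$ to the indicated ones. A Borel function is called *regular* if it is infinitely differentiable in $z$, and it and each of its $z$ derivatives are bounded.

Let $N_p$ be the norm of $D^2(1-\partial_t-\Delta)^{-1}$ on $L^p(R^{1+k})$. It is finite for $1<p<\infty$, and $N_2=1$ by Fourier transformation. Define the convex set of symmetric $k\times k$ matrices
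$$\mathscr A_\delta=\{\alpha:\ \alpha\ge\delta I,\ \ N_r|\alpha-I|\le1-\delta\}.$$

### The Problem

Let $U$ be a compact metric space. An *ordinary feedback* is any Borel function $u(t,y)$ with values in $U$. The system, understood in the weak sense, is
$$dx=f(t,x,u(t,y))\,dt+\sigma(t,x,u(t,y))\,dB,\qquad 0\le t\le T, \tag{1}$$
where $B$ is a Brownian motion. The law of $x(0)$ is fixed and arbitrary. Put $a=\frac12\sigma\sigma^\top$ and $L^u=a:D^2+f\cdot D$, and let $\alpha$ be the $yy$ block of $a$. For finitely many fixed times $t_j\in[0,T]$, define
$$J_i(u)=E\Big[\int_0^T\ell_i(t,x,u)\,dt+\sum_jq_{ij}(x(t_j))\Big],\qquad i=0,\dots,d. \tag{2}$$
We minimize $J_0$ subject to $J_i\le0$ for $1\le i\le d_1$ and $J_i=0$ for $d_1<i\le d$.

### Assumptions

The data are defined for all real $t$, and $\delta>0$ is fixed.

**(I-1)** The functions $a,f,\ell_i$ are regular and continuous in $u$, the block $\alpha$ is jointly continuous, and $q_{ij}\in C_b^\infty$.

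**(I-2)** $\zeta^\top a\zeta\ge\delta|\zeta_y|^2$ for all $\zeta=(\zeta_y,\zeta_z)$.

**(I-3)** The values of $\alpha$ lie in $\mathscr A_\delta$.

*Note.* Condition (I-2) says that some part of the output noise does not enter $z$. The remaining noise may be correlated, degenerate and controlled. A linear change of $y$ may be made before (I-3) is checked. In particular, **(I-3) is no restriction when $k=1$**: we can rescale $y$ so that $\alpha\le1$ and then decrease $\delta$.

## 3. Estimates in the Observed Variables

Let $W_r^{1,2}$ be the parabolic Sobolev space on $R^{1+k}$. It embeds in the bounded continuous functions. Weak convergence in it implies locally uniform convergence, and convergence of gradients in $L^r_{loc}$.

We use the following results of Krylov [15, Chapter 2]. A uniformly nondegenerate equation with bounded Borel coefficients has a weak solution. If $y(\cdot)$ is an Itô process in $R^k$ with bounded coefficients and diffusion matrix at least $\delta I$, then Itô's formula holds in expectation for functions in $W_r^{1,2}$, and for stopping times $\tau\le T$,
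$$E\Big[\int_\tau^T|g(t,y(t))|\,dt\,\Big|\,\mathscr F_\tau\Big]\le C\|g\|_r. \tag{3}$$

For a function $G(t,x)$, put
$$\|G\|_*^r=\sup_{y_0,z_0}\int_0^T\!\!\int_{|y-y_0|\le1}\ \sup_{|z-z_0|\le1}|G|^r\,dy\,dt .$$
Let $x(\cdot)$ be an Itô process with bounded coefficients satisfying (I-2). Starting when $|x|\ge M$ first holds, apply (3) between the successive times at which $x$ has moved a unit distance. The conditional expected number of these times is bounded, so
$$E\int_0^T|G(t,x(t))|1_{\{|x(t)|\ge M\}}dt\le C\|G\|_*\,P\{\sup|x|\ge M\},\qquad M\ge0. \tag{4}$$
Consequently $E\int|G_m|dt\to0$ if the $G_m$ are bounded in $\|\cdot\|_*$ and tend to zero in this norm on bounded sets. This holds uniformly over processes with the same bounds and initial law.

A *box of order $j$* is a cell $Q$ of the grid $4^{-j}\mathbb Z\times2^{-j}\mathbb Z^k$. Let $|g|_{p,j}$ be the supremum of $(|Q|^{-1}\int_Q|g|^p)^{1/p}$ over these boxes, and also over $z$ if $g$ depends on $z$. For $p\ge r$,
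$$|g|_{p,i}\le|g|_{p,j}\le4^{j-i}|g|_{p,i},\qquad i\le j. \tag{5}$$
In the next two lemmas $\mathcal M=\partial_t+\alpha(t,y):D^2+b(t,y)\cdot D$, with Borel coefficients.

**Lemma 1.** *Let $\alpha\in\mathscr A_{\delta/2}$ and $|b|\le K$. The constants below depend only on $k,\delta,K$.*

*(a) For some $\kappa>K$, the operator $\kappa-\mathcal M:W_r^{1,2}\to L^r$ has an inverse $R$ of norm at most $C$. This remains true if both spaces carry the weight $\varpi=(1+t^2+|y|^2)^{-1}$. Also $R$ is positive, $R1=1/\kappa$, and $\|Rg\|_\infty\le C|g|_{r,0}$.*

*(b) There is a $p=p(k,\delta)>r$ such that, for $w\in C_b^\infty$ and $\theta>0$,*
$$|D^2w|_{p,j}\le C\big(|w_t+\alpha:D^2w|_{p,j}+4^j\|w\|_\infty\big),\quad 2^j|Dw|_{p,j}\le\theta|D^2w|_{p,j}+C_\theta4^j\|w\|_\infty. \tag{6}$$

**Proof.** By the Riesz–Thorin theorem, choose $p>r$ with $N_p(1-\delta/2)<N_r$. Let $R_0=(\kappa-\partial_t-\Delta)^{-1}$. By scaling, the norms of $D^2R_0$, $DR_0$ and $R_0$ on $L^p$ are $N_p$, $O(\kappa^{-1/2})$ and $O(\kappa^{-1})$, and similarly on $L^r$. For large $\kappa$, a Neumann series therefore inverts $(\kappa-\mathcal M)R_0$ in both spaces. Conjugation by $\varpi$ adds only bounded lower order terms.

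Itô's formula represents $R$ as the resolvent of any weak solution associated with $\mathcal M$, so $R$ is positive. The last bound in (a) follows from $\|\varpi g\|_r\le C|g|_{r,0}$ by translating the weight.

For (b), scale to $j=0$. The second inequality is the usual interpolation inequality. For the first, apply the $L^p$ estimate to $w$ times a cutoff function, take the supremum over boxes, and absorb the gradient term. Q.E.D.

The exponent $p$ is now fixed. The next lemma estimates second derivatives against an occupation density, without any lower bound on that density.

**Lemma 2.** *Let $\alpha\in\mathscr A_\delta$, $|b|\le K2^j$ and $|c|\le K4^j$. Suppose that $0\le\mu\in L^1\cap L^{r'}$ and that, for some finite measure $\nu\ge0$,*
$$\int\mu(\mathcal Mw+cw)=-\int w\,d\nu,\qquad w\in C_c^\infty(R^{1+k}).$$
*Then*
$$\int\mu|g|\le C|g|_{r,j}\int\mu. \tag{7}$$
*If $w\in C_b^\infty$ and $g_1,g_2\ge0$ satisfy $2^j|Dw|\le g_1$ and $|w_t+\alpha:D^2w|\le g_1+g_2$, then*
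$$\int\mu|D^2w|\le C\Big(\int\mu\int\mu g_1^2\Big)^{1/2}+C|g_2|_{r,j}\int\mu. \tag{8}$$
*Here $C$ depends only on $k,\delta,K$.*

**Proof.** Scale to $j=0$, and put $\nu_1=\nu+(\kappa+c)\mu\ge0$. The hypothesis extends to test functions in $W^{1,2}_r$. Testing with $Rg$ gives $\int\mu g=\int Rg\,d\nu_1$, first for $g\in L^r$ and then for all $g\ge0$. Thus $\nu_1$ has mass $\kappa\int\mu$, and (7) follows. By Schwarz's inequality, (8) follows from the pointwise bound
$$R|D^2w|\le C(Rg_1^2)^{1/2}+C|g_2|_{r,0}. \tag{9}$$
It suffices to prove (9) at the origin.

Let $\phi=D^2w/|D^2w|$, with $0/0=0$. For $|\theta|\le\theta_0$, with $\theta_0$ small, the matrix $\alpha+\theta\phi$ lies in $\mathscr A_{\delta/2}$. The corresponding resolvent is $\sum_m\theta^mR(\phi:D^2R)^m$. Its value at the origin is integration against a density $\sum\theta^m\rho_m\ge0$, where $\|\rho_m/\varpi\|_{r'}\le C^{m+1}$. After decreasing $\theta_0$, the function $\bar\rho=\sum\theta_0^m|\rho_m|$ satisfies $\int\bar\rho|g|\le C|g|_{r,0}$. Almost everywhere,
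$$0\le\rho_0+\theta\rho_1+(\theta/\theta_0)^2\bar\rho\qquad\text{for all }|\theta|\le\theta_0 .$$
Choose $\theta=\pm\theta_0(\rho_0/\bar\rho)^{1/2}$, or let $\theta\to0$ where $\rho_0=0$. This gives
$$|\rho_1|\le C(\rho_0\bar\rho)^{1/2}.$$

Put $\tilde w=w-w(0)$. The definition of $\rho_1$ gives
$$R|D^2w|(0)=\int\rho_1(\kappa-\mathcal M)\tilde w\le C\big(R\tilde w^2(0)+Rg_1^2(0)\big)^{1/2}+C|g_2|_{r,0}.$$
To estimate $R\tilde w^2(0)=E\int_0^\infty e^{-\kappa t}\tilde w(t,y(t))^2dt$, expand $\tilde w$ by Itô's formula. Its drift is at most $Cg_1+g_2$ in absolute value. The martingale contributes at most $CRg_1^2(0)$. So does the $g_1$ part of the drift, because
$$\int_0^\infty e^{-\kappa t}\Big(\int_0^tg_1\Big)^2dt\le4\kappa^{-2}\int_0^\infty e^{-\kappa t}g_1^2\,dt.$$
The $g_2$ part contributes at most $CR(g_2Rg_2)(0)\le C|g_2|_{r,0}^2$. This proves (9). Q.E.D.

## 4. The Closed Loop Equation and Its Adjoint

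In this section $a$ and $f$ are functions of $(t,x)$, and $L=a:D^2+f\cdot D$.

Write $\tau_hG(t,y,z)=G(t,y,z+h)$. Let $G=\sum_{j\ge0}G_j$, with $G_j=\int K_j(h)\tau_hG\,dh$, be a smooth Littlewood–Paley decomposition in $z$ alone. The frequencies of $G_j$ have modulus at most $2^{j+1}$, and at least $2^{j-1}$ if $j\ge1$.

**Lemma 3.** *Let $s\ge2$ be an integer. Let $a,f,V\in C_b^\infty(R^{1+k+n})$, with $a$ satisfying (I-2) and (I-3). Put*
$$A=\partial_t+L-1,\quad \ell=-AV,\quad \Lambda=\sup_j2^{js}\|\ell_j\|_\infty,\quad e_j=|D^2V_j|+2^j|DV_j|.$$
*There are $\epsilon>0$ and $C$, depending only on $s,k,n,\delta,\sup|a|$, with the following property. If $f$ and the $z$ derivatives of $a,f$ of orders $1,\dots,s+3$ are bounded by $\epsilon$, then*
$$\|V_j\|_\infty+4^{-j}|e_j|_{p,j}\le C2^{-js}\Lambda . \tag{10}$$

**Proof.** We take $\epsilon\le1$, and the constants below do not depend on it. Let $q$ be the exponent conjugate to $p/r$. Let $\varphi_j(h)=c\,2^{jn}(1+4^j|h|^2)^{-m}$ be a probability density, with $m$ so large that it has moments of order $2q$. Then $|D^i\varphi_j|\le C2^{ij}\varphi_j$ for $i=1,2$. A bounded $G$ whose $z$ frequencies are at most $2^{j+1}$ has representations
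$$G=\int K\,\tau_hG\,dh,\qquad D_zG=2^j\int\tilde K\,\tau_hG\,dh,\qquad |K|+|\tilde K|\le C\varphi_j. \tag{11}$$

For the diffusion started at $(t_0,x_0)$, let
$$\langle G\rangle=E\int_{t_0}^\infty e^{-(t-t_0)}G(t,x(t))\,dt,\qquad [G]=\sup_{t_0,x_0}\langle|G|\rangle,\qquad \gamma(G)=(DG^\top aDG)^{1/2}.$$
We have $G(t_0,x_0)=-\langle AG\rangle$ and $A(G^2)=2GAG+G^2+2\gamma(G)^2$. Hence $\|G\|_\infty\le[AG]$ and $[\gamma(G)^2]\le\|G\|_\infty[AG]$. Define
$$\omega_j(h)=1+2^j|h|,\qquad S=\Lambda+\sup_{j,h}\,2^{js}\omega_j(h)^{-2}[A\tau_hV_j],\qquad S_j=2^{-js}S .$$
The number $S$ is finite, and we may suppose it positive. Then
$$\|V_j\|_\infty\le S_j,\qquad[\gamma(\tau_hV_j)^2]^{1/2}\le S_j\omega_j(h). \tag{12}$$

Let $L_h$ have coefficients $\tau_ha,\tau_hf$. Then
$$A\tau_hV_j=-\tau_h\ell_j+\sum_iT_{ij}^h,\qquad T^h_{ij}=\int K_j(h')(L-L_{h+h'})\tau_{h+h'}V_i\,dh'. \tag{13}$$
If $|i-j|\ge3$, then $T_{ij}^h=-\tau_h(LV_i)_j$. Frequencies of the coefficients below $2^{(i\vee j)-3}$ do not contribute to this term. Therefore
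$$|T^h_{ij}|\le C\epsilon\,2^{-(s+3)(i\vee j)}\int\varphi_j(h')\tau_{h+h'}e_i\,dh',\qquad|i-j|\ge3. \tag{14}$$
We show in four steps that $S\le C\Lambda$.

$1^\circ$. *An unweighted bound.* Let $S'=\sup_j2^{j(s-2)}|e_j|_{p,j}<\infty$, and take $h=0$ in (13). Use (5), together with the Lipschitz bound on the coefficients when $|i-j|\le2$ and (14) otherwise. This gives
$$|AV_j|_{p,j}\le2^{-js}(\Lambda+C\epsilon2^jS').$$
Each term of $AV_j-(\partial_t+\alpha:D_y^2)V_j$ has at most one $y$ derivative. By (11), this difference has norm at most $C(2^j|D_yV_j|_{p,j}+4^jS_j)$. Applying (6) at each $z$, we get $|e_j|_{p,j}\le C(|AV_j|_{p,j}+4^jS_j)$. So $S'\le CS+C\epsilon S'$, and for small $\epsilon$,
$$|e_j|_{p,j}\le C4^jS_j,\qquad|AV_j|_{p,j}\le C2^jS_j. \tag{15}$$

$2^\circ$. *Derivatives involving $z$.* The function $\zeta^\top a\zeta$ is nonnegative, and its second $z$ derivatives are at most $C\epsilon|\zeta|^2$. Taylor's formula gives the inequality underlying Oleinik's estimates [16, Section 3.2],
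$$|D_z(\zeta^\top a\zeta)|\le C\sqrt\epsilon\,|\zeta|(\zeta^\top a\zeta)^{1/2}. \tag{16}$$
Thus a shift by $h$ changes $(\zeta^\top a\zeta)^{1/2}$ by at most $C\min(1,|h|)|\zeta|$. By (I-2),
$$\tau_h\gamma(G)\le C\gamma(\tau_hG)+C|h|\,\|D_zG\|_\infty .$$
Put $\Gamma_j=2^j\gamma(V_j)+\sum_l\gamma(\partial_{z_l}V_j)$. From (11), (12) and Minkowski's inequality,
$$[\tau_h\Gamma_j^2]^{1/2}\le C2^jS_j\omega_j(h). \tag{17}$$
By (I-2) and the inequality $|a\zeta|\le C(\zeta^\top a\zeta)^{1/2}$, we also have
$$2^j|D_yV_j|+|D_yD_zV_j|+|a:D^2V_j-\alpha:D_y^2V_j|\le C\Gamma_j. \tag{18}$$

$3^\circ$. *The $yy$ derivatives.* We claim that
$$[\tau_he_j]\le C4^jS_j,\qquad[\tau_hD_y^2V_j]\le C2^jS_j\omega_j(h). \tag{19}$$
Fix $j$, $h$ and the starting point. For each $z\in R^n$, define $\mu^z$ on $R^{1+k}$ by
$$\int\mu^zg=\big\langle\varphi_j(z-h-z(t))\,g(t,y(t))\big\rangle .$$
By (3), $\mu^z\in L^1\cap L^{r'}$. The formula
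$$\langle G\rangle_\sim=\int dz\int\mu^zG(\cdot,z)=\int\varphi_j(h')\langle\tau_{h+h'}G\rangle\,dh'$$
defines a probability measure. If $G$ is as in (11), then $\langle|\tau_hG|\rangle\le C\langle|G|\rangle_\sim$.

Apply $G(t_0,x_0)=-\langle AG\rangle$ to $G=\varphi_j(z-h-\cdot)\,w(t,y)$. Factor out $\varphi_j$, and condition the coefficients on $(t,y)$ under the measure weighted by $\varphi_j$, in the manner of [17]. The bounds on $D^i\varphi_j/\varphi_j$ show that $\mu^z$ satisfies the hypothesis of Lemma 2. Its leading coefficient $\tilde\alpha(t,y,z)$ is a conditional mean of $\alpha(t,y,z(t))$, and so lies in $\mathscr A_\delta$. The first part of (19) now follows from (7) and (15).

Put $\chi=2^j|\tilde\alpha-\alpha|/\omega_j(h)$. Jensen's inequality gives
$$\langle\chi^{2q}\rangle_\sim\le C\int\varphi_j(h')\big(2^j|h+h'|/\omega_j(h)\big)^{2q}dh'\le C.$$
Write $\Omega=2^jS_j\omega_j(h)$. By Young's inequality,
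$$|\tilde\alpha-\alpha|\,e_j\le\Omega\chi^q+\Omega\,\big(e_j/(4^jS_j)\big)^{p/r}.$$
In view of (18), we can apply (8) to $w=V_j(\cdot,\cdot,z)$ with
$$g_1=C\Gamma_j+\Omega\chi^q,\qquad g_2=|AV_j|+|V_j|+|DV_j|+\Omega\,\big(e_j/(4^jS_j)\big)^{p/r}.$$
By (17), $\langle g_1^2\rangle_\sim\le C\Omega^2$. By (15), $|g_2|_{r,j}\le C\Omega$. Integrating (8) in $z$ and using Schwarz's inequality gives $\langle|D_y^2V_j|\rangle_\sim\le C\Omega$. This proves (19).

$4^\circ$. *Conclusion.* Applying (16) to the eigenvectors of a symmetric matrix $X$ gives $|\partial_{z_l}a:X|\le C\sqrt\epsilon\,(\operatorname{tr}XaX)^{1/2}$. With Taylor's formula and (18), we obtain
$$|(L_{-h}-L)V_i|\le C\sqrt\epsilon\,|h|(\Gamma_i+|D_y^2V_i|)+C\epsilon(|h|^2+2^{-i}|h|)e_i .$$
Shift this inequality by $h$. Then (17) and (19) give
$$[(L-L_h)\tau_hV_i]\le C\sqrt\epsilon\,S_i\omega_i(h)^2 .$$
So the terms of (13) with $|i-j|\le2$ contribute at most $C\sqrt\epsilon\,S_j\omega_j(h)^2$ to $[A\tau_hV_j]$. By (14) and (19), the others contribute at most $C\epsilon S_j$. Thus $S\le2\Lambda+C\sqrt\epsilon\,S$. For small $\epsilon$, (10) follows from (12) and (15). Q.E.D.

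Let $\mathscr W$ be the class of bounded continuous $V$ on $[0,T]\times R^{k+n}$ such that all $z$ derivatives, including order zero, of $V,V_t,DV,D^2V$ have finite norm $|\cdot|_{r,0}$. By Sobolev's inequality in $z$, these derivatives have finite norm $\|\cdot\|_*$, and their mollifications converge in that norm on bounded sets. By (4), Itô's formula holds in expectation for $V\in\mathscr W$ along every Itô process with bounded coefficients satisfying (I-2).

**Theorem 1.** *Let $a(t,x)$ and $f(t,x)$ be regular, with $a$ satisfying (I-2) and (I-3). No continuity in $(t,y)$ is assumed. Then the martingale problem for $L$ has exactly one solution for each initial time and law. For each regular $\ell(t,x)$ there is exactly one $V\in\mathscr W$ with*
$$V_t+LV+\ell=0,\qquad V(T,\cdot)=0 .$$

**Proof.** Mollify $a$, $f$ and $\ell1_{[0,T]}$ in $(t,y)$, and add a vanishing positive multiple of $I$ to the $zz$ block of $a$. This preserves the hypotheses uniformly. The approximate equations have $C_b^\infty$ solutions $V^m$ which vanish for $t\ge T+1/m$.

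Fix $s$. For a large $\kappa_1$ independent of $m$, the function $e^{\kappa_1t}V^m$, written in the variables $(\kappa_1t,\sqrt{\kappa_1}\,x)$, satisfies the hypotheses of Lemma 3 with $\Lambda$ bounded. Sum (10) over $j$, using (5) and (11), and read off $V^m_t$ from the equation. Since $s$ is arbitrary, all the norms defining $\mathscr W$ are bounded uniformly in $m$. A subsequential limit is the required $V$.

The laws of the approximate diffusions are tight, and their coefficients converge in $\|\cdot\|_*$ on bounded sets. Estimate (3) for $\tau$ equal to the initial time, and hence the integrability needed for approximation in $\|\cdot\|_*$ on bounded sets, passes to any limit law. Approximating $a,f$ by continuous functions in this norm shows that the limit solves the martingale problem.

For any solution, Itô's formula gives $E\int_{t_0}^T\ell\,dt=EV(t_0,x(t_0))$. This determines $V$ and the one-dimensional distributions. Uniqueness of those distributions for every starting point implies uniqueness in law [16, Section 6.2]. Q.E.D.

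## 5. The Convex Set $\mathscr R$

### Patterns

Let $\mathbb T=R^{1+k}/\mathbb Z^{1+k}$, with points $(s,\eta)$. For Borel $\alpha:\mathbb T\to\mathscr A_\delta$, the *cell problem* is
$$\partial_s\rho=D^2:(\alpha\rho),\qquad\int_{\mathbb T}\rho=1,\qquad\rho\in L^{r'}(\mathbb T). \tag{20}$$
Let $\mathcal Sg=D^2w$, where $w$ is periodic and $-w_s-\Delta w=g-\int g$. The whole space estimate, with $\kappa\to0$, applied to $w$ times slowly varying cutoffs gives $\|\mathcal S\|\le N_r$ on $L^r(\mathbb T)$. So $\mathcal B=(\alpha-I):\mathcal S$ has norm at most $1-\delta$. Problem (20) says that $\int\rho(g-\mathcal Bg)=\int g$ for all $g$. Its unique solution is
$$\rho=(I-\mathcal B^*)^{-1}1,\qquad\|\rho\|_{r'}\le1/\delta. \tag{21}$$
The Neumann series shows that $\rho$ is a smooth function of $\alpha\in L^\infty$, with uniformly bounded derivatives of each order. It is also continuous under convergence of $\alpha$ in measure. For smooth $\alpha$, it is the invariant density of a space-time diffusion on $\mathbb T$. By approximation, $\rho\ge0$ in general.

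A *pattern* is a Borel map $v:\mathbb T\to U$. With $(t,x)$ held fixed, let $\rho^v_{t,x}$ solve (20) for the coefficient $\alpha(t,x,v(s,\eta))$. Define a probability measure on $U$ by
$$\Pi^v_{t,x}\psi=\int_{\mathbb T}\rho^v_{t,x}(s,\eta)\,\psi(v(s,\eta))\,ds\,d\eta .$$

**Definition.** Let $\mathscr G(t,y)$ be the closure of the set of maps $z\mapsto\Pi^v_{t,y,z}$ under weak convergence of measures, locally uniformly in $z$. A *generalized feedback* is a Borel probability kernel $\Pi_{t,x}(du)$ with $\Pi_{t,y,\cdot}\in\mathscr G(t,y)$ for almost all $(t,y)$. The set of generalized feedbacks is denoted by $\mathscr R$.

Kernels which agree for almost all $(t,y)$ are identified. Constant patterns show that $\mathscr R$ contains the ordinary feedbacks. Fix a countable family of patterns $v_i$ which is dense for convergence in measure. It gives a dense subset of every $\mathscr G(t,y)$.

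By (21), every element of $\mathscr G(t,y)$ satisfies
$$|D_z^m(\Pi_z\psi(z,\cdot))|\le C_m\max_{i\le m}\|D_z^i\psi\|_\infty,\qquad m\ge0, \tag{22}$$
for regular $\psi(z,u)$ continuous in $u$. Let $\mathscr K\supset\mathscr R$ be the convex class of all kernels satisfying (22) with these constants. For $\Pi\in\mathscr K$, Theorem 1 applies to the averaged data $\Pi a,\Pi f,\Pi\ell_i$. It defines an expectation $E^\Pi$ and costs $J_i(\Pi)$.

By Itô's formula we may add $\sum_j1_{\{t<t_j\}}L^uq_{ij}$ to $\ell_i$ and drop the $q_{ij}$, changing $J_i$ only by a constant. We do so in the proofs. Let $J$ be a cost with integrand $\ell$, let $V$ be given by Theorem 1 for the data averaged by $\Pi$, and put $H=\ell+L^uV$. Itô's formula gives
$$J(\Pi')-J(\Pi)=E^{\Pi'}\int_0^T(\Pi'H-\Pi H)\,dt,\qquad\Pi'\in\mathscr K. \tag{23}$$

### Convergence of Kernels

Fix $z$. For any Borel probability kernel $\Pi$, put $\mathcal M^\Pi=\partial_t+(\Pi\alpha):D_y^2$ and $R^\Pi=(\kappa-\mathcal M^\Pi)^{-1}$, with $\kappa$ from Lemma 1. Let $\varrho^\Pi\in L^{r'}(R^{1+k})$ be the unique solution of
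$$\int\varrho^\Pi(\kappa-\mathcal M^\Pi)w=\int e^{-t^2-|y|^2}w,\qquad w\in W^{1,2}_r. \tag{24}$$
It is nonnegative. If it vanished on a set $Y$ of finite positive measure, (24) would give $R^\Pi1_Y=0$, which is impossible. So $\varrho^\Pi>0$ almost everywhere.

We say that $\Pi_m\to\Pi$ *at $z$* if
$$\varrho^{\Pi_m}\,\Pi_m\psi\to\varrho^\Pi\,\Pi\psi\quad\text{weakly in }L^{r'}\text{ for each }\psi\in C(U). \tag{25}$$
Convergence in $\mathscr K$ means convergence at every rational $z$. It is metrizable, since the densities are bounded in $L^{r'}$.

If the left side of (25) tends to $\varrho\,\Pi\psi$ for some $\varrho$ and all $\psi$, then passing to the limit in (24) shows that $\varrho=\varrho^\Pi$. Two facts follow. Almost everywhere convergence of $\Pi_m\psi$ to $\Pi\psi$, for each $\psi$, implies (25). Also, by weak compactness and disintegration, every sequence has a subsequence which converges at each rational $z$ to some kernel.

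**Lemma 4.** *Let $\Pi_m\to\Pi$ at $z$, and let $\psi\in C(U)$.*

*(a) If $\chi\in C_c^\infty(R^{1+k})$ and $F_m=\chi(\Pi_m\psi-\Pi\psi)$, then $w_m=R^{\Pi_m}F_m\to0$ weakly in $W^{1,2}_r$.*

*(b) Let $O$ be bounded and open. If $\nu_m$ and $(\mathcal M^{\Pi_m})^*\nu_m$ are bounded in $L^{r'}(O)$, then $\nu_m(\Pi_m\psi-\Pi\psi)\to0$ weakly in $L^{r'}(O)$.*

*(c) If $\Pi'_m\to\Pi'$ at $z$ and $\Pi_m'=\Pi_m$ on $O$ for large $m$, then $\Pi'=\Pi$ almost everywhere on $O$.*

**Proof.** Suppose that $w_m\to w$ weakly along a subsequence. Take $\nu_m$ as in (b) and $\zeta\in C_c^\infty(O)$. By compactness, $\zeta\mathcal M^{\Pi_m}(w_m-w)$ and $\mathcal M^{\Pi_m}(\zeta(w_m-w))$ differ by $o(1)$ in $L^r$. Moving the operator onto $\nu_m$ gives
$$\int\nu_m\zeta F_m-\int\nu_m\zeta(\kappa-\mathcal M^{\Pi_m})w\to0. \tag{26}$$
First take $\nu_m=\varrho^{\Pi_m}$. By (25), $\int\varrho^\Pi\zeta(\kappa-\mathcal M^\Pi)w=0$ for all $\zeta$. Hence $w=0$, which proves (a). Now (26), with $\chi=1$ on $O$, proves (b). Taking $\nu_m=\varrho^{\Pi_m'}$ in (b) proves (c). Q.E.D.

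**Lemma 5.** *Every cost of the form (2), with data as in (I-1), is continuous on $\mathscr K$.*

**Proof.** Let $\Pi_m\to\Pi$. Take $\chi(t,x)\in C_c^\infty$ and $\psi\in C(U)$, and form $F_m,w_m$ as in Lemma 4 at every $z$. By (22) and the resolvent identity, the maps $z\mapsto w_m\in W_r^{1,2}$ have uniformly bounded derivatives of each order. They also have a common compact support.

Use Lemma 4(a) at rational $z$, compactness, and interpolation in $z$. It follows that $w_m\to0$ boundedly and locally uniformly. Also, all $z$ derivatives of $w_m$ and $D_yw_m$ are bounded in $\|\cdot\|_*$ and tend to zero in that norm on bounded sets. If $L_m$ is the full generator for $\Pi_m$, then
$$F_m=-(\partial_t+L_m)w_m+\big(\kappa+L_m-(\Pi_m\alpha):D_y^2\big)w_m .$$
The last term contains only the derivatives just mentioned. By Itô's formula and (4), $E^{\Pi_m}\int_0^TF_m\,dt\to0$.

The function $H$ in (23) is continuous in $(z,u)$ for almost all $(t,y)$, and $\|\sup_u|H|\|_*<\infty$. After a cutoff in $x$, it can be approximated in this norm by finite sums of products $\chi\psi$. Now (4) and (23) give $J(\Pi_m)\to J(\Pi)$. Q.E.D.

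**Theorem 2.** *Assume (I-1)–(I-3).*

*(a) The set $\mathscr R$ is compact and convex, and it is the closure of the ordinary feedbacks. If some member of $\mathscr R$ satisfies the constraints, there is an optimal generalized feedback. Without constraints, its cost equals the infimum over ordinary feedbacks.*

*(b) Let $\Pi^0,\dots,\Pi^l\in\mathscr R$, and put $\Pi_\lambda=\sum\lambda_i\Pi^i$ for probability vectors $\lambda$. Write $J=(J_0,\dots,J_d)$. Then $\lambda\mapsto J(\Pi_\lambda)$ is a uniform limit of continuous maps $\lambda\mapsto J(u_\lambda)$ with all $u_\lambda$ ordinary.*

**Proof.** $1^\circ$. *Limits lie in $\mathscr R$.* Let $u_m$ be ordinary feedbacks which converge at each rational $z$ to a kernel $\Pi$. Fix such a $z$, a box $Q$ and a point $(t,y)\in Q$. A parabolic dilation identifies $Q$ with the unit cell, and turns $u_m|_Q$ into a pattern $v_{Q,m}$.

Solve (20) for the coefficient $\alpha(\cdot,\cdot,z,u_m)$ on $Q$, periodically extended, and regard the solution as a function $\nu_m$ on $Q$. Lemma 4(b) gives $\int_Q\nu_m(\psi(u_m)-\Pi\psi)\to0$. By (21), freezing the first two arguments of $\alpha$ at $(t,y)$ changes the cell density by at most $Co_Q$ in $L^{r'}(\mathbb T)$, where
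$$o_Q=\sup_{Q\times U}|\alpha(\cdot,\cdot,z,u)-\alpha(t,y,z,u)|.$$
Since $\nu_m$ has mean one, Hölder's inequality gives
$$\limsup_m\big|\Pi^{v_{Q,m}}_{t,y,z}\psi-\Pi_{t,y,z}\psi\big|\le Co_Q\|\psi\|_\infty+C\Big(\frac1{|Q|}\int_Q|\Pi\psi-\Pi_{t,y,z}\psi|^r\Big)^{1/r}. \tag{27}$$
For almost every $(t,y)$, the right side tends to zero as $Q$ shrinks to $(t,y)$, simultaneously for rational $z$ and a countable dense set of $\psi$. A diagonal choice of patterns and the equicontinuity (22) show that $\Pi_{t,y,\cdot}$ extends to an element of $\mathscr G(t,y)$. So every sequence of ordinary feedbacks has a subsequence converging to a member of $\mathscr R$.

$2^\circ$. *Every member of $\mathscr R$ is a limit.* For a pattern $v$, let $u_m=v(4^mt,2^my)$. For large $m$, the pattern $v_{Q,m}$ consists of scaled copies of $v$. Uniqueness in (20) gives $\Pi^{v_{Q,m}}=\Pi^v$, and (27) then gives $u_m\to\Pi^v$. By Lemma 4(c), the closure contains every kernel which equals some $\Pi^v$ on each box of a fixed order.

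Next let a kernel equal $\Pi^{v_i}$ on the sets $Y_i$ of a countable Borel partition. On each box of order $j$, choose an index whose set occupies the largest part of that box. By the density theorem, the resulting kernels converge almost everywhere to the given one as $j\to\infty$.

Finally, for $\Pi\in\mathscr R$, choose at each $(t,y)$ the first $i$ for which $\Pi^{v_i}_{t,y,\cdot}$ is within $1/m$ of $\Pi_{t,y,\cdot}$, in a fixed metric for locally uniform weak convergence. These kernels converge to $\Pi$ almost everywhere. Hence $\mathscr R$ is the closure of the ordinary feedbacks, and it is compact by $1^\circ$. The statements about optima follow from Lemma 5.

$3^\circ$. *Mixtures.* Divide each time interval $[j/N,(j+1)/N)$ into consecutive pieces in the proportions $\lambda_i$. Let $I_i$ be the union of the $i$th pieces, and let $\Pi_{N,\lambda}\in\mathscr R$ equal $\Pi^i$ for $t\in I_i$. Write $\varrho_N$ for its density in (24). Testing with $\zeta(t,y)\int_0^t(1_{I_i}-\lambda_i)ds$, where $\zeta\in C_c^\infty$, gives
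$$\int\varrho_N\,\zeta\,(1_{I_i}-\lambda_i)=O(1/N),$$
uniformly in $\lambda$. It follows that $\Pi_{N,\lambda^N}\to\Pi_\lambda$ whenever $\lambda^N\to\lambda$. Thus $\mathscr R$ is convex, and $J(\Pi_{N,\lambda})\to J(\Pi_\lambda)$ uniformly in $\lambda$.

Now fix $N$ and choose ordinary feedbacks $u^i_m\to\Pi^i$. Let $u_{m,\lambda}$ equal $u_m^i$ for $t\in I_i$. Both $J(u_{m,\lambda})$ and $J(\Pi_{N,\lambda})$ are continuous in $\lambda$, by almost everywhere convergence. By Lemma 4(c), $u_{m,\lambda^m}\to\Pi_{N,\lambda}$ whenever $\lambda^m\to\lambda$. So $J(u_{m,\lambda})\to J(\Pi_{N,\lambda})$ uniformly, and (b) follows. Q.E.D.

## 6. The Maximum Principle

We choose the signs of the multipliers so that the Hamiltonian is minimized. For the process under consideration, let $E_{t,y}$ denote integration in $z$ with respect to the conditional law of $z(t)$ given $y(t)=y$. In this section, "almost every $(t,y)$" refers to the measure $dt\,P\{y(t)\in dy\}$.

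**Theorem 3.** *Assume (I-1)–(I-3). Let $\hat\Pi$ be optimal in $\mathscr R$, or let it be an ordinary feedback which is optimal among ordinary feedbacks. There are $\theta_0,\dots,\theta_d$, not all zero, with $\theta_i\ge0$ for $0\le i\le d_1$ and $\theta_iJ_i(\hat\Pi)=0$ for $1\le i\le d_1$, for which the following holds. Put*
$$V(t,x)=\sum_i\theta_iE^{\hat\Pi}\Big[\int_t^T\hat\Pi\ell_i\,ds+\sum_{t_j>t}q_{ij}(x(t_j))\,\Big|\,x(t)=x\Big],$$
$$H(t,x,u)=\sum_i\theta_i\ell_i(t,x,u)+f(t,x,u)\cdot DV+a(t,x,u):D^2V .$$
*Then, for almost every $(t,y)$ and every pattern $v$,*
$$E_{t,y}\int_{\mathbb T}\rho^v_{t,x}(s,\eta)\,H(t,x,v(s,\eta))\,ds\,d\eta\ \ge\ E_{t,y}\,\hat\Pi H. \tag{28}$$
*Moreover, for any $\hat\Pi\in\mathscr R$ and any $\theta$, condition (28) holds if and only if $\sum\theta_iJ_i$ has a nonnegative derivative at $\hat\Pi$ along every segment into $\mathscr R$.*

**Proof.** Let $H_i$ be the function in (23) for $J_i$ and $\hat\Pi$. Put
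$$\Delta_i(\Pi)=E^{\hat\Pi}\int_0^T(\Pi H_i-\hat\Pi H_i)\,dt .$$
The set $K=\Delta(\mathscr R)$ is convex and contains $0$. Given $\Pi^1,\dots,\Pi^l\in\mathscr R$ and a probability vector $\lambda$, let $\Pi_{\epsilon,\lambda}=(1-\epsilon)\hat\Pi+\epsilon\sum\lambda_m\Pi^m$. We claim that
$$J(\Pi_{\epsilon,\lambda})=J(\hat\Pi)+\epsilon\sum_m\lambda_m\Delta(\Pi^m)+o(\epsilon), \tag{29}$$
uniformly in $\lambda$. By (23), it suffices that $E^{\Pi_{\epsilon,\lambda}}\int G\,dt\to E^{\hat\Pi}\int G\,dt$ uniformly for $G=\Pi^mH_i-\hat\Pi H_i$. This holds for $G\in C_c^\infty$ by Lemma 5, and extends to the present $G$ by (4). By Theorem 2(b), with error $\epsilon^2$, the expansion (29) also holds for a family of ordinary feedbacks whose costs are continuous in $\lambda$.

We now use the separation argument of the variational theory in [1], [18]. Delete the coordinates of the inactive inequality constraints, and give them zero multipliers. Let $\mathcal C$ be the convex set of vectors whose equality coordinates are zero and whose other coordinates are negative.

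Suppose that $K$ meets $\mathcal C$, and that $0$ is interior to the projection of $K$ on the equality coordinates. Mix a point of $K\cap\mathcal C$ with suitable other points of $K$. This gives vectors $\Delta(\Pi^m)$ whose equality coordinates are the vertices of a simplex about $0$, and whose other coordinates are negative. For small $\epsilon$, (29) and Brouwer's theorem give a $\lambda$ for which the equality constraints hold exactly. The inequality constraints then hold and the cost is smaller. In either class of controls, this contradicts optimality.

So either $K$ can be separated from $\mathcal C$, or its projection has a supporting hyperplane at $0$. In both cases we obtain $\theta\ne0$, with the stated signs, such that $\theta\cdot\Delta(\Pi)\ge0$ on $\mathscr R$.

Take $\Pi=\Pi^{v_i}$ on an arbitrary Borel set of $(t,y)$, and $\Pi=\hat\Pi$ elsewhere. This gives (28) for all $v_i$, outside one null set. By (4), $E_{t,y}(|DV|+|D^2V|)$ is finite almost everywhere. Dominated convergence therefore extends the inequality to every element of $\mathscr G(t,y)$.

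Conversely, integrating this extended inequality gives $\theta\cdot\Delta(\Pi)\ge0$. By (29), that number is the derivative along the segment toward $\Pi$. Q.E.D.

**Corollary.** *In Theorem 3, let the optimum be an ordinary feedback $\hat u$. For $\xi\in R^k\setminus\{0\}$, write $b(u)=\xi^\top\alpha(t,x,u)\xi$. For almost every $(t,y)$, and all $u$ and $\xi$,*
$$E_{t,y}[H(u)-H(\hat u)]\ge0, \tag{30a}$$
$$E_{t,y}\Big[\frac{b(\hat u)}{b(u)}\big(H(u)-H(\hat u)\big)\Big]\ge0. \tag{30b}$$
*Suppose also that $U$ is an interval, $\hat u(t,y)$ is interior, and $a,f,\ell_i$ have two bounded continuous $u$ derivatives. Then, evaluating at $\hat u$,*
$$E_{t,y}\Big[H_{uu}-\frac{2\,b\,b_u}{b^2+c^2}\,H_u\Big]\ge0\qquad\text{for every real }c. \tag{30c}$$

**Proof.** Constant patterns give the classical condition (30a).

For integer $\xi$ and $v=v_0(\xi\cdot\eta)$, the solution of (20) is proportional to $1/b(v)$. Let $v_0$ equal $u$ on a fraction $\epsilon$ of its period and $\hat u(t,y)$ on the rest. Divide the difference in (28) by $\epsilon$ and let $\epsilon\to0$. This gives (30b).

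Next take $v=\hat u+\epsilon\cos\vartheta$, where $\vartheta=2\pi(\xi\cdot\eta-ms)$ and $m$ is an integer. Linearizing (20) gives
$$\rho=1-\epsilon\operatorname{Re}\frac{b_ue^{i\vartheta}}{b-ic}+o(\epsilon),\qquad c=\frac m{2\pi}.$$
The difference in (28) is $\epsilon^2/4$ times the left side of (30c), plus $o(\epsilon^2)$.

Both (30b) and (30c) are invariant under $(\xi,c)\mapsto(\lambda\xi,\lambda^2c)$. By continuity they hold for all real $\xi\ne0$ and $c$. Q.E.D.

## 7. Comparison with Randomized Controls

A randomized feedback in the usual sense is a kernel which does not depend on $z$. If $\mathscr G(t,y)$ contains only such kernels, then (28) for an ordinary feedback reduces to (30a).

**Theorem 4.** *Assume (I-1)–(I-3), let $k=1$, and fix $(t,y)$. All elements of $\mathscr G(t,y)$ are independent of $z$ if and only if $\alpha(t,y,z,u)$ is independent of $z$ or independent of $u$.*

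**Proof.** If $\alpha$ is free of $z$, so is $\rho^v$. If it is free of $u$, then $\rho^v=1$.

Conversely, let all $\Pi^v$ be free of $z$, and suppose that $\alpha(z_0,u_1)\ne\alpha(z_0,u_2)$ for some $z_0,u_1,u_2$. Patterns made of two strips show that every ratio $\alpha(z,u)/\alpha(z,u')$ is free of $z$. So $\alpha=g(z)b(u)$, with $b=\alpha(z_0,\cdot)$.

Let $v_0$ equal $u_1$ and $u_2$ on the two halves of the circle. Consider the travelling pattern $v_0(\xi\eta-ms)$, with positive integers $\xi,m$. Its density is the normalized periodic solution of
$$(b(v_0)\rho)''+c\rho'=0,\qquad c=m/(\xi^2g(z)).$$
For any $c\ge0$, this equation is solved by (21), with $\mathcal S$ replaced by the Fourier multiplier $-2\pi l/(2\pi l+ic)$, $l\ne0$. These multipliers are bounded by one, are continuous in $c$, and tend to zero as $c\to\infty$. Hence the mass $F(c)$ of the first half circle is continuous, and
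$$F(0)=\frac{b(u_2)}{b(u_1)+b(u_2)}\ne\frac12=\lim_{c\to\infty}F(c).$$
By hypothesis, $F(c/g(z))=F(c)$ for positive rational $c$, and so for all $c\ge0$. If $g(z)\ne1$, iteration would make $F$ constant. Hence $g\equiv1$. Q.E.D.

In the two examples, $k=n=1$, $U=[-1,1]$, and there are no constraints. The system is
$$dy=\sqrt{2\alpha}\,dB,\qquad dz=0,\qquad\alpha=1+\tfrac12u\sin z .$$
The hidden state is $\pm\pi/2$ with equal probabilities, and $y(0)$ is an independent standard normal variable. The assumptions hold after rescaling $y$.

**Example 1.** Let $\ell_0=u\sin z+u^2/4$ and $\hat u=0$. Then $V=0$, and $z$ is independent of $y(t)$. With $\theta_0=1$, the conditional Hamiltonian is $u^2/4$. It is strictly convex, and $\hat u$ is its only minimizer. But the left side of (30b) is $-u^2/(4-u^2)$, so $\hat u$ is not optimal.

**Example 2.** Let $\bar m(t,\cdot)$ be the centered normal density with variance $1+3t/2$. Put $\ell_0=\bar m\,(\alpha-\frac34)$ on $[0,T]$. Both the generator and the cost are affine in $u$, so a randomized feedback is equivalent to an ordinary one. Equal strips with $u=\pm1$ give $\Pi\alpha=\frac34$ for both hidden states. This generalized feedback has cost zero.

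Take any ordinary feedback. For each hidden state, let $m(t,y)$ be the density of the output, which is square integrable by (3). Put $F=\alpha m-\frac34\bar m$. The forward equations give $m-\bar m=\partial_y^2\int_0^tF\,ds$. Hence
$$\int_0^T\!\!\int F(m-\bar m)\,dy\,dt=-\tfrac12\Big\|\partial_y\int_0^TF\,ds\Big\|_2^2\le0 .$$
There is also the algebraic identity
$$m\ell_0=\frac{F^2}\alpha+\frac34\bar m^2\Big(1-\frac3{4\alpha}\Big)-F(m-\bar m).$$
The mean of $3/(4\alpha)$ over the two hidden states is $3/(4-u^2)\le1$. Therefore $J_0(u)\ge0$, and equality requires $F=0$ for both states. In that case $m=\bar m$ and $\alpha=\frac34$ for both states, which is impossible because the two values of $\alpha$ have mean one.

By Theorem 2, the infimum is zero. It is attained by the strips in $\mathscr R$, and by no ordinary or randomized feedback.

The results above do not cover outputs for which (I-2) fails, vector outputs outside the range (I-3), or unbounded coefficients. We have also omitted the constraints in [1] which depend nonlinearly on $Ex(t)$.
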